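# A Gap in Log-log Convergence between Polynomial and Exponential Resampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evolution strategies can handle additive noise by evaluating each individual $r_n$ times at iteration $n$. The usual schedules are polynomial or exponential in $n$, and we ask what happens in between. We consider $\|x\|^p+\mathcal N$ and unbiased step-size rules, such as log-normal self-adaptation, under standard assumptions on their noise-free behavior. Uniform log-log convergence holds for polynomials of large degree, is lost for $r_n=\lceil\exp(n^\beta)\rceil$ with $0<\beta\le 1/2$, and returns for $1/2<\beta<1$. Inside this gap the slope remains random: for $\beta<1/2$ its limit law is that of a rescaled power of an arcsine variable. We locate both edges of the gap and compute the exact uniform rate on each. All these results follow from one pathwise theorem, which says that progress stops at the maximum of an explicit random walk.

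## 1 Introduction

We recall the setting and the known rates, then state our question and its answer. Logarithms are natural, $\mathcal N$ is a standard Gaussian variable, and intervals of iterations are intervals of integers.

**Noisy optimization with resampling.** We minimize $f(x)=\|x\|^p+\mathcal N$ on $\mathbb R^d$, with $p\ge1$, $d\ge2$ and independent noise at each call. At iteration $n$, an evolution strategy (ES) with parent $x_n$ generates $\lambda$ offspring and ranks them by the average of $r_n$ evaluations. The *schedule* $(r_n)$ is fixed in advance. After $n$ iterations, $e_n=\lambda(r_1+\dots+r_n)$ evaluations have been used.

**Uniform and non-uniform rates.** Let
$$\alpha_n=-\frac{\log\|x_n\|}{\log e_n}.$$
In the terminology of Astete-Morales, Liu and Teytaud [1], $\liminf\alpha_n$ is the *uniform rate* and $\limsup\alpha_n$ is the *non-uniform rate*. Uniform log-log convergence means a positive uniform rate. Our results are unchanged if $x_n$ is replaced by any individual evaluated at iteration $n$.

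**State of the art.** Assuming log-linear convergence without noise, [1] proves log-log convergence with high probability for exponential schedules with large enough constants. It observes the same behavior experimentally for polynomial schedules, and conjectures the rate $1/(2p)$. A dedicated estimation of distribution algorithm reaches this rate [2]. For $p=2$, standard ESs cannot exceed it [3], and [4] conjectures that some schedule attains it. The proof in [1] uses so many resamplings that no misranking ever occurs. It does not extend to subexponential schedules, under which the algorithm keeps running into the noise.

**Between polynomial and exponential schedules.** If both kinds of schedule work, do the intermediate ones work too? We have not found this question in the literature. The answer is no. Let $r_n=\lceil e^{L(n)}\rceil$ for large $n$, let $\kappa>0$, and let $v^2$ be the variance of the change in log step-size under random selection. We prove the following almost sure values.

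| Row | $L(n)$ | $2p\times$ uniform rate |
|---|---|---|
| 1 | $\log\kappa+\zeta\log n$ | $1+O(1/\zeta)$ |
| 2 | $(\log n)^{1+\kappa}$ | $1$ |
| 3 | $n^{\kappa/\log\log n}$ | $e^{-2\kappa}$ |
| 4 | $\kappa n^\beta$, $0<\beta\le 1/2$ | $0$ |
| 5 | $\kappa\sqrt{n\log\log n}$ | $e^{-16v^2/\kappa^2}$ |
| 6 | $\kappa n^\beta$, $1/2<\beta<1$ | $1$ |

In rows 2 to 6 the non-uniform rate is $1/(2p)$. The gap is therefore visible only through the distinction between the two rates made in [1]. In row 4 the loss also occurs at typical iterations: for $\beta<1/2$ and $0\le a\le1$,
$$P(2p\,\alpha_n\le a)\longrightarrow\frac2\pi\arcsin\big(a^{1/(2\beta)}\big).\tag{1}$$

**Related ideas.** When noise dominates the ranking, an unbiased log step-size performs a random walk. Beyer and Meyer-Nieberg [5] described this behavior for the self-adaptive $(1,\lambda)$-ES at constant noise strength, using mean value approximations. They also noted that intermediate recombination avoids it. Hansen [6] identified the bias of the log step-size as a key quantity. Our abstract step-size update, and the condition on linear functions below, follow the noise-free analysis of Touré, Auger and Hansen [7]. We add a rigorous description of the competition between this walk and the schedule, and derive the rates from it.

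**Overview of the paper.** Section 2 proves the pathwise theorem. Section 3 deduces the table and Eq. 1. Section 4 checks our assumptions for the self-adaptive $(1,\lambda)$-ES with large $\lambda$, for which all the results are therefore unconditional.

## 2 Theoretical analysis: progress stops at the maximum of a random walk

Section 2.1 presents the algorithm and a noise-free estimate. Section 2.2 states the theorem, Section 2.3 proves two lemmas, and Section 2.4 completes the proof.

### 2.1 Preliminary: the algorithm and the noise-free case

**Algorithm 1.** An evolution strategy with a resampling schedule.

> Parameters: $1\le\mu<\lambda$, $\tau\ge0$, a function $\Gamma$, a schedule $(r_n)$.
> Input: $x_1\in\mathbb R^d$ and $\sigma_1>0$. For $n=1,2,\dots$:
> 1. Draw independent standard Gaussian vectors $U_{n,j}=(\xi_{n,j},N_{n,j})\in\mathbb R\times\mathbb R^d$, for $1\le j\le\lambda$.
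> 2. Form the steps $M_{n,j}=e^{\tau\xi_{n,j}}N_{n,j}$ and the offspring $y_{n,j}=x_n+\sigma_nM_{n,j}$.
> 3. Average $r_n$ evaluations of each offspring. This gives $\|y_{n,j}\|^p+G_{n,j}/\sqrt{r_n}$, with independent standard Gaussians $G_{n,j}$.
> 4. With $j_1,\dots,j_\mu$ the indices of the $\mu$ smallest averages, set
> $$x_{n+1}=\frac1\mu\sum_{i=1}^\mu y_{n,j_i},\qquad \log\sigma_{n+1}=\log\sigma_n+\Gamma(U_{n,j_1},\dots,U_{n,j_\mu}).$$

The function $\Gamma$ is continuous, symmetric in its $\mu$ arguments, and of at most quadratic growth. It is unchanged when the same orthogonal map is applied to all the vectors $N$. We assume throughout:

- **(A1)** The rule is unbiased: $\Gamma(U_{1,1},\dots,U_{1,\mu})$ has mean $0$ and variance $v^2>0$.
- **(A2)** On a noise-free nonconstant linear function, the expected change of $\log\sigma_n$ is positive.
- **(A3)** On the noise-free function $\|x\|^p$, from every initial state, $\limsup\frac1n\log\max(\|x_n\|,\sigma_n)<0$ almost surely.

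Self-adaptation with geometric averaging of step-sizes is the case $\Gamma=\frac\tau\mu\sum_i\xi_i$, with $v^2=\tau^2/\mu$. The equal-weight xNES rule and the path length rule without cumulation also satisfy (A1) [7]. Assumption (A3) follows from the noise-free assumptions of [1, Eqs. 1–2]. We do not assume that $\sigma_n$ is proportional to $\|x_n\|$.

Define
$$\rho_n=\max(\|x_n\|,\sigma_n),\qquad A_n=p\log\rho_n,\qquad b_n=\log(\rho_n/\sigma_n)\ge0 .$$
If $\bar M$ is the mean selected step, both $\rho_{n+1}/\rho_n$ and its inverse are at most $e^{|\Gamma|}(2+\|\bar M\|)$. Hence, whichever offspring are selected,
$$|A_{n+1}-A_n|+|b_{n+1}-b_n|\le CQ_n,\qquad Q_n=1+\sum_j\|U_{n,j}\|^2.\tag{2}$$
The $Q_n$ are i.i.d. and have a finite exponential moment.

**Lemma 1.** *Let $V=A+b$. There are $s,c,C>0$ such that, without noise, from every initial state and for every $k\ge0$,*
$$\mathbb E\,e^{s(V_{1+k}-V_1)}\le Ce^{-2csk}.$$

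**Proof.** The law of the increments depends on the initial state only through $z=\|x_1\|/\sigma_1$. Ties have probability zero, so $\mathbb E(V_{1+k}-V_1)$ is continuous in $z$, by Eq. 2 and dominated convergence. As $z\to\infty$, the first ranking becomes that of a linear function and $\rho_2/\rho_1\to1$. By (A2), $\mathbb E(b_2-b_1)$ and $\mathbb E(V_2-V_1)$ then tend to a negative limit.

We use twice a consequence of Taylor's formula. Suppose that a family of variables $Y$ has means at most $-a<0$, and that some exponential moment of $|Y|$ is uniformly bounded. Then $\mathbb Ee^{sY}\le e^{-as/2}$ for all small $s>0$.

Applied to $b_2-b_1$ for large $z$, this gives $\mathbb Ee^{sb_2}\le\theta e^{sb_1}+C$ from every state, with $\theta<1$. So $\sup_k\mathbb Eb_k<\infty$. Moreover $\limsup\mathbb EA_k/k<0$, by (A3) and Fatou's lemma, since Eq. 2 makes $A_k/k$ uniformly integrable. Thus for each $z$ there is a $k$ with $\mathbb E(V_{1+k}-V_1)<0$.

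By compactness, there are $k_0$, $a>0$ and a measurable choice $1\le k(z)\le k_0$ for which this mean is at most $-a$. Cut the run into consecutive blocks with these state-dependent lengths, starting at times $1=T_0<T_1<\cdots$. For small $s$ we get $\mathbb Ee^{s(V_{T_j}-V_1)}\le e^{-jas/2}$. Iteration $1+k$ lies in a block of index $j\ge k/k_0-1$. Bound the change within that block by Eq. 2, and sum over these $j$. □

The constant $c$ is fixed from now on.

### 2.2 Subexponential numbers of resamplings

Let $\ell_n=\frac12\log r_n$. A schedule is *subexponential* if it is nondecreasing and $\ell_{n+1}-\ell_n\to0$. It is *slow* if, in addition, $\ell_{n+1}-\ell_n=O(n^{-1/2+\delta})$ for every $\delta>0$. All rows of the table are subexponential, and rows 2 to 5 are slow.

Let $X_n$ be the value that $\Gamma$ would take at iteration $n$ if the offspring were ranked by $G_{n,j}$ alone. The $X_n$ are i.i.d., with mean $0$, variance $v^2$ and a finite exponential moment. Put
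$$S_n=\sum_{k<n}X_k,\qquad Z_n=S_n+\ell_n,\qquad Z_n^*=\max_{k\le n}Z_k .$$
Let $g_n^-$ and $g_n^+$ be the first and the last $k\in[1,n]$ such that $Z_k\ge Z_n^*-n^{1/3}$.

**Theorem 1.** *There is a constant $C_1$, independent of the schedule, with the following property. Consider a subexponential schedule and let $n'=n-\lceil C_1\log(nr_n)\rceil=n-o(n)$. Almost surely, for all large $n$ and all $y\in\{x_n,y_{n,1},\dots,y_{n,\lambda}\}$,*
$$-\ell_n-C_1\log n\ \le\ p\log\|y\|\ \le\ -\ell_{g^-_{n'}}+C_1\log n.\tag{3}$$
*If the schedule is slow, then also*
$$p\log\|y\|\ \ge\ -\ell_{g_n^+}-C_1\log n.\tag{4}$$

**Remark.** Informally, $\|x_n\|^p\approx r_g^{-1/2}$, where $g$ maximizes $Z$ on $[1,n]$. After iteration $g$ the step-size is too small for selection to detect the objective function, and the evaluations are wasted.

### 2.3 Small, large and intermediate signal-to-noise ratios

Define
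$$u_n=A_n+\ell_n,\qquad w_n=u_n-b_n=\log\big(\sigma_n\rho_n^{\,p-1}\sqrt{r_n}\big).$$
On a logarithmic scale, $u_n$ is the height of the fitness above the noise, and $w_n$ is the signal-to-noise ratio of a comparison. The first lemma describes the algorithm when $|w_n|$ is large.

**Lemma 2.** *There is a constant $C_0$, independent of the subexponential schedule, such that the following holds for all large $t$, with $h=C_0\log t$. From any state at any iteration $m_0$, with probability at least $1-t^{-2}$, for all $m_0\le m\le k\le m_0+t$:*

- **(R1)** *Iteration $k$ changes each of $A,b,u,w,Z$ by at most $h$. Also $|p\log\|y\|-A_k|\le h$ for $y\in\{y_{k,1},\dots,y_{k,\lambda},x_{k+1}\}$.*
- **(R2)** *If $b_k\ge h$, then $|A_{k+1}-A_k|\le1/t$.*
- **(R3)** *If $w\ge h$ on $[m,k)$, then $u_k+b_k\le u_m+b_m+h-c(k-m)$.*
- **(R4)** *If $w\le-h$ on $[m,k)$, then $\log(\sigma_k/\sigma_m)=S_k-S_m$ and $A_k\ge A_m-h$.*

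**Proof.** We discard $O(t^3)$ events, each of probability $O(t^{-6})$. No exponent of $t$ below depends on the schedule.

*Step 1: sizes.* We may assume $Q_k\le C\log t$. For large $t$, this gives $e^{\tau|\xi_{k,j}|}\le t$ and $\|M_{k,j}\|\le t$.

For a standard Gaussian vector $N$ and any $x$, the probability that $\|x+sN\|$ lies in a given interval of length $\delta$ is $O(\delta/s)$. To see this, integrate along the largest coordinate of $x+sN$. Conditioning on the $\xi$'s, we may therefore assume that:

- every offspring, and every mean of $\mu$ offspring, has norm at least $t^{-7}\sigma_k$;
- the norms of distinct offspring differ by at least $t^{-7}\sigma_k$;
- every mean of $\mu$ steps has norm at least $t^{-7}$.

The points $y$ in (R1) then satisfy $\rho_k/(2t^8)\le\|y\|\le2t\rho_k$. With Eq. 2, this proves (R1) for large $C_0$. If $b_k\ge h$, then $\rho=\|x\|$ at times $k$ and $k+1$, and $\|x_{k+1}-x_k\|\le t^{1-C_0}\|x_k\|$. This proves (R2).

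*Step 2: rankings.* By the mean value theorem, for $i\ne j$,
$$t^{-C}\le\frac{\big|\|y_{k,i}\|^p-\|y_{k,j}\|^p\big|}{\sigma_k\rho_k^{\,p-1}}\le t^{C}.$$
We may assume $t^{-6}\le|G_{k,i}-G_{k,j}|\le t$. For large $C_0$, the ranking is therefore the noise-free one when $w_k\ge h$. It is the ranking of the $G_{k,j}$ when $w_k\le-h$.

*Step 3: large ratio.* From each state $(x_m,\sigma_m)$, run the noise-free algorithm with the same mutations. By Lemma 1, this run violates $V_k-V_m\le h/2-2c(k-m)$ with probability at most $Ce^{-sh/2}$, which is $O(t^{-6})$ for large $C_0$. It coincides with the actual run as long as $w\ge h$. Since $\ell_k-\ell_m\le c(k-m)+h/2$ for large $t$, (R3) follows.

*Step 4: small ratio.* From each state $(x_m,\sigma_m)$, run the algorithm that ranks by the $G$'s alone. It coincides with the actual run as long as $w\le-h$. Its state is
$$\tilde\sigma_k=\sigma_me^{S_k-S_m},\qquad \tilde x_k=x_m+\sum_{m\le i<k}\tilde\sigma_i\bar M_i .$$
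The pairs $(X_i,\bar M_i)$ are independent, and the direction of $\bar M_i$ is uniform given $X_i$ and $\|\bar M_i\|$. As $d\ge2$, a uniform unit vector falls in a given ball of radius $\delta$ with probability $O(\delta)$. So we may assume $\|\tilde x_k\|\ge t^{-6}\tilde\sigma_i\|\bar M_i\|$ for all $m\le i<k$. Then $\|x_m\|\le(1+t^7)\|\tilde x_k\|$ and $\sigma_m\le t^{13}\|\tilde x_k\|$, which proves (R4). □

We call the window $[m_0,m_0+t]$ *regular* when (R1)–(R4) hold. Recall that $w=\log\sigma+(1-1/p)A+\ell$. In a regular window, (R2) and (R4) give
$$b_k\ge h,\ w_k\le-h\ \Longrightarrow\ |(w_{k+1}-w_k)-(Z_{k+1}-Z_k)|\le1/t.\tag{5}$$
If $b\ge h$ and $w\ge h$ on $[m,k)$, then (R2) gives $u_k\ge u_m-1$, and (R3) gives
$$b_k\le b_m+h+1,\qquad w_k\ge w_m-h-2+c(k-m).\tag{6}$$

Lemma 2 says little about intermediate values of $w$. We now show that they cannot act as a barrier in either direction. The idea is to apply Lemma 2 on much shorter windows. The uncontrolled range of $w$ is then narrow enough to be crossed by a run of lucky mutations.

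**Lemma 3.** *Let $H=C_0\log n$. With probability $1-O(n^{-2})$:*

- **(C1)** *Every interval in $[1,n]$ on which $b\ge H$ and $w<3H$ contains at most $n^{1/10}$ iterations with $w\ge-4H$.*
- **(C2)** *If the schedule is slow, every interval in $[1,n]$ on which $w\ge-5H$ contains at most $n^{1/10}$ iterations with $u\le10H$.*

**Proof.** *Step 1: reduction.* Each statement counts certain iterations during a stay in a region. We show that, from any counted iteration after time $n^{1/20}$, the region is left within $2H^2$ iterations with conditional probability at least $n^{-1/20}$.

This suffices. A stay with a given starting time and more than $n^{1/10}$ counted iterations contains at least $n^{1/10}/(5H^2)$ disjoint failed attempts, each beginning at a stopping time. Its probability is at most $\exp(-n^{1/20}/(5H^2))$, and there are $n$ starting times.

Fix a small $\varepsilon>0$. We use Lemma 2 with $t=\lceil n^\varepsilon\rceil$, so that $h\sim\varepsilon H$. Each attempt has three phases, and we apply the strong Markov property at the start of each. Below, $m$ denotes the start of the current phase.

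*Step 2: lucky mutations.* By (A1), there are $\eta>0$ and nonempty bounded open sets on which $\Gamma>\eta$ and $\Gamma<-\eta$, respectively. Let $R$ bound the step lengths on these sets, and write $x_k=\|x_k\|\nu$ with $\|\nu\|=1$.

Suppose that $(U_{k,1},\dots,U_{k,\mu})$ lies in one of the sets, and that $\langle M_{k,j},\nu\rangle>R$ and $G_{k,i}<0<G_{k,j}$ for all $i\le\mu<j$. Then the first $\mu$ offspring are selected, and $\|x_{k+1}-x_k\|\le R\sigma_k$. We call this an *expansion* or a *contraction*, according to the set. Each has a positive probability that depends neither on the state nor on $r_k$. So $\lceil5h/\eta\rceil$ consecutive expansions, or contractions, have probability at least $n^{-C\varepsilon}$, with $C$ independent of $\varepsilon$.

*Step 3: crossing upwards.* For (C1), we start with $w\ge-4H$. We may stop as soon as $b<H$ or $w\ge3H$.

First, $S$ increases by at least $5H$ over $\lceil H^2\rceil$ iterations with probability bounded below. In a regular window, Eq. 5 then prevents $w\le-h$ and $b\ge H$ from holding throughout. So, with probability bounded below, we stop or reach $w>-h$.

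Second, require $\lceil5h/\eta\rceil$ expansions. While $b\ge H$, they change $\log\rho$ by $o(1)$ in total. So we stop or reach $w\ge3h$.

Third, require a regular window. By induction, Eq. 6 keeps $w\ge h$ while $b\ge H$, and it forces us to stop within $O(H)$ iterations.

*Step 4: crossing downwards.* For (C2), we start with $u\le10H$. As the schedule is slow, $\ell$ increases by $o(1)$ during the attempt.

First, require a regular window. If $w\ge h$ on $[m,k]$, then $b_m\le u_m$, and (R3) gives $0\le20H+h-c(k-m)$. So we reach $w<h$ within $O(H)$ iterations.

Second, require $\lceil5h/\eta\rceil$ contractions. The step-sizes decrease geometrically, so $\rho$ grows by at most a constant factor. We reach $w\le-3h$.

Third, consider the next $\lceil H^2\rceil$ iterations. Require a regular window, and that $\sum_{k,j}\|M_{k,j}\|\le H^3$. Require also that $S_k-S_m$ stay below $h/p$ and end below $-5H$. The first two events have probability tending to $1$. By Donsker's theorem, the probability of the last has a positive limit.

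If $w\le-h$ on $[m,k)$, then (R4) gives $\rho_k\le e^{h/p}(1+H^3)\rho_m$. Hence
$$w_k\le-3h+(S_k-S_m)+(1-1/p)h+o(h)\le-h .$$
By induction this holds throughout the phase, and at its end $w<-5H$.

Both attempts last at most $2H^2$ iterations. They succeed with probability at least $c_\varepsilon n^{-C\varepsilon}$, for some $c_\varepsilon>0$. It remains to choose $\varepsilon$ with $C\varepsilon<1/20$. □

### 2.4 Proof of the theorem

Suppose that each $I_k\in\{0,1\}$ is determined before the draws of iteration $k$. The $X_k$ with $I_k=1$ then form the beginning of an i.i.d. sequence. By Chernoff's bound, with probability $1-O(n^{-2})$,
$$\Big|\sum_{i<k}I_iX_i\Big|\le(\log n)^2\Big(\sum_{i<k}I_i\Big)^{1/2}\quad\text{for all }k\le n.\tag{7}$$
For each $n$ we use three such sequences.

By the Borel–Cantelli lemma, we may fix a large $n$ for which Eq. 7 and Lemma 3 hold, and $[1,n+1]$ is regular with $t=n$ and $h=H$. We may also assume $|u_1|,|w_1|\le H$. The rest of the proof is deterministic, and all iterations belong to $[1,n]$.

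**Step 1: the fitness does not fall far below the noise.** A maximal interval on which $u<-H$ starts with $u\ge-2H$. On it $w\le u<-H$, so (R4) applies. Hence, for all $k$,
$$u_k\ge-3H.\tag{8}$$
Call iteration $k$ *asleep* if $w_k<-4H$, and *awake* otherwise. If $k$ is asleep, then $b_k>H$, so (R2) and Eq. 5 apply. A maximal asleep interval starts at some $m$ with $w_m\ge-5H$, and on it $w_k\ge w_m+Z_k-Z_m-1$. Therefore, for all $k$,
$$w_k\ge Z_k-Z_k^*-6H.\tag{9}$$

**Step 2: the structure of a lag.** A *lag* is a maximal interval $[m,m']$ on which $u>5H$. Note that $m\ge2$. Split the lag at its first iteration $q$ with $w_q\ge3H$, into a *waiting part* $[m,q)$ and a *recovery part* $[q,m']$. If there is no such $q$, the whole lag is the waiting part. On the waiting part, $b>2H$.

We claim that $w\ge H$ on the recovery part. Otherwise, let $k$ be its first iteration with $w_k<H$. Let $j\in[q,k]$ be minimal such that $b\ge H$ on $[j,k)$.

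- If $j=q$, Eq. 6 gives $w_k\ge2H-2\ge H$, a contradiction.
- If $j>q$, then $b_j<2H$, and Eq. 6 gives $b_k<3H+1$. Then $u_k=w_k+b_k<5H$, again a contradiction.

Next, $A_m\le A_{m-1}+H\le6H-\ell_{m-1}$. By (R2), $A\le A_m+1$ up to and including the first iteration $i$ of the lag with $b_i<H$. Such an $i$, if there is one, lies in the recovery part. After it, (R3) gives $A_k\le A_i+2H$. Thus
$$A_k\le9H-\ell_{m-1}\qquad\text{for all }k\in[m,m'].\tag{10}$$

Finally, $b_q\le u_q-3H$. So on the recovery part, (R3) gives $0\le2u_q-2H-c(k-q)$. By Eq. 10, the number of iterations in the recovery part is at most
$$\frac2c\,(9H+\ell_{m'}-\ell_{m-1}).\tag{11}$$

**Step 3: proof of Eq. 3.** By (R1), $|p\log\|y\|-A_n|\le2H$ for the points $y$ in the theorem. The lower bound therefore follows from Eq. 8. The upper bound is immediate if $u_n\le5H$.

Otherwise $n$ belongs to a lag $[m,n]$. By Eq. 10, it suffices to show that $m-1\ge g^-_{n'}$. Suppose that $m\le g^-_{n'}$, and let $k$ maximize $Z$ on $[1,n']$, so that $k\ge m$. For large $C_1$, Eq. 11 places $[m,k]$ in the waiting part.

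By (C1), this interval contains at most $n^{1/10}$ awake iterations. Use (R1) for these and Eq. 5 for the others, then apply Eq. 9 at $m$:
$$w_k\ge w_m+Z_k-Z_m-2Hn^{1/10}-1\ge Z_k-Z_m^*-o(n^{1/3}).$$
Since $m-1<g^-_{n'}$, we have $Z_m^*\le Z^*_{m-1}+H<Z_k-(n')^{1/3}+H$. So $w_k>3H$, which is impossible in the waiting part. This proves Eq. 3.

**Step 4: few iterations are awake.** From now on the schedule is slow, so $\ell_n\le n^{1/2+o(1)}$. We show that at most $n^{3/5+o(1)}$ iterations are awake.

Consider first those with $u>10H$. By Eq. 10, they belong to lags with $\ell_{m'}-\ell_{m-1}>H$, and there are at most $\ell_n/H$ such lags. By (C1), each of their waiting parts contains at most $n^{1/10}$ awake iterations. By Eq. 11, their recovery parts have total length at most $20\ell_n/c$.

Consider now those with $u\le10H$. Let $J$ be the number of completed upcrossings of $w$ from below $-5H$ to at least $-4H$. At most $J+1$ maximal intervals with $w\ge-5H$ contain an awake iteration. So by (C2), it suffices to show that $J\le n^{1/2+o(1)}$.

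Sum the increments of $Z$ over the iterations at which an upcrossing is under way. By Eq. 7, the sum is at most $\sqrt n(\log n)^2+\ell_n$. All these iterations are asleep, so by Eq. 5 each completed upcrossing contributes at least $H-1$. An unfinished one contributes at least $-2\max_{k\le n}|S_k|\ge-2\sqrt n(\log n)^2$. The bound on $J$ follows.

**Step 5: proof of Eq. 4.** Let $Y_k$ be the sum of $Z_{i+1}-Z_i$ over the asleep iterations $i<k$. For a slow schedule and any $\delta>0$, any $j$ distinct increments of $\ell$ have sum $O(j^{1/2+\delta})$. Apply this and Eq. 7 to the awake iterations. By Step 4,
$$\max_{k\le n}|Z_k-Y_k|\le n^{3/10+o(1)}.$$
Let $\bar w_k=\min(w_k+4H,0)$. If $k$ is awake, then $\bar w_{k+1}-\bar w_k\le0$. If $k$ is asleep, then $\bar w_{k+1}-\bar w_k\le w_{k+1}-w_k$. So by Eq. 5, for all $m\le k$,
$$\bar w_k\le Y_k-Y_m+1\le Z_k-Z_m+n^{3/10+o(1)}.$$
Take for $m$ a maximizer of $Z$ on $[1,n]$. For $k>g_n^+$ we have $k>m$ and $Z_k-Z_m<-n^{1/3}$. Hence $\bar w_k<0$, and $k$ is asleep. By (R1), (R2) and Eq. 8,
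$$A_n\ge A_{g_n^+}-H-1\ge-\ell_{g_n^+}-5H.$$
This proves Eq. 4. □

## 3 From polynomial to exponential resampling: the rates

We use three classical results, in which $B$ is a standard Brownian motion and $S$ is linearly interpolated.

- Donsker [8]: the function $s\mapsto S_{ns}/(v\sqrt n)$ converges in law to $B$ in $C[0,1]$.
- Strassen [9]: almost surely, the functions $s\mapsto S_{ns}/(v\sqrt{2n\log\log n})$ are relatively compact in $C[0,1]$. Their set of limit points is $\mathcal K=\{\varphi\text{ absolutely continuous}:\varphi(0)=0,\ \int_0^1\varphi'^2\le1\}$.
- Komlós, Major and Tusnády [10]: on an enlarged probability space, $S_n=vB_n+O(\log n)$ almost surely.

We have $\log e_n=2\ell_n+O(\log n)$. In rows 2 to 6, $\ell_n/\log n\to\infty$, so Theorem 1 gives $2p\,\alpha_n\le1+o(1)$ and
$$\frac{\ell_{g^-_{n'}}}{\ell_n}-o(1)\ \le\ 2p\,\alpha_n\ \le\ \frac{\ell_{g_n^+}}{\ell_n}+o(1).\tag{12}$$
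The right-hand inequality is asserted only for slow schedules.

**Corollary 1: the gap and its upper edge.** *Almost surely, the uniform rates in rows 4, 5 and 6 are those of the table, and the non-uniform rate in rows 2 to 6 is $1/(2p)$.*

**Proof.** In row 6, $Z_{ns}/\ell_n\to s^\beta$ uniformly on $[0,1]$. So $g^-_{n'}/n\to1$ and $2p\,\alpha_n\to1$.

In rows 2 to 5, the functions $s\mapsto Z_{ns}/(v\sqrt{2n\log\log n})$ are relatively compact. Their limit points are exactly the functions
$$F(s)=\varphi(s)+\theta\sqrt s,\qquad\varphi\in\mathcal K,$$
where $\theta=\kappa/(2\sqrt2\,v)$ in row 5 and $\theta=0$ otherwise. Along a subsequence converging to $F$, every limit point of $g_n^+/n$ or of $g^-_{n'}/n$ maximizes $F$. Taking $\varphi(s)=s$ gives the non-uniform rate.

In row 4, take $\varphi(s)=g-|s-g|$, whose unique maximizer is $g\in(0,1)$. By Eq. 12, $g^\beta$ is a limit point of $2p\,\alpha_n$. As $g$ is arbitrary, the uniform rate is $0$.

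In row 5, Eq. 12 reduces the claim to two facts: every maximizer of every $F$ is at least $g_0=e^{-4/\theta^2}$, and every $g\in(g_0,1)$ is the unique maximizer of some $F$. Together they give
$$\liminf 2p\,\alpha_n=\sqrt{g_0}=e^{-16v^2/\kappa^2}.$$

For the first fact, let $g$ maximize $F$. The Cauchy–Schwarz inequality gives $\varphi(s)=o(\sqrt s)$ at $0$, so $g>0$. On $[g,1]$, put $\psi(s)=\theta/(2\sqrt s)$ and $D(s)=F(g)-F(s)\ge0$. Then $-\varphi'=\psi+D'$, and
$$\int_g^1\psi D'=\psi(1)D(1)-\int_g^1\psi'D\ge0 .$$
Hence $1\ge\int_g^1\varphi'^2\ge\int_g^1\psi^2=\frac{\theta^2}4\log\frac1g$, that is, $g\ge g_0$.

For the second fact, take $\varphi(s)=-(1+\delta)\theta\max(\sqrt s-\sqrt g,0)$. It belongs to $\mathcal K$ for small $\delta>0$. The resulting $F$ increases strictly up to $g$ and decreases strictly afterwards. □

**Corollary 2: the lower edge.** *Almost surely, the uniform rates in rows 2 and 3 are those of the table. For $r_n=\lceil\kappa n^\zeta\rceil$ with $\zeta>0$, all limit points of $2p\,\alpha_n$ lie between $\frac{\zeta-2C_1}{\zeta+1}$ and $\frac{\zeta+2C_1}{\zeta+1}$.*

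**Proof.** In rows 1 to 3, $\max_{k\le n}|Z_k-vB_k|\le n^{o(1)}$. We show that, almost surely, for every $\delta>0$,
$$g_n^-\ge n(\log n)^{-2-\delta}\ \text{ eventually},\qquad g_n^+\le n(\log n)^{-2+\delta}\ \text{ infinitely often}.\tag{13}$$

By the reflection principle, $P(\max_{s\le n}B_s\le a\sqrt n)\le a$. With $a=(\log n)^{-1-\delta/4}$, this is summable along the powers of $2$. So $Z_n^*-n^{1/3}$ is eventually at least a constant times $\sqrt n(\log n)^{-1-\delta/4}$. For $k\le n(\log n)^{-2-\delta}$, the law of the iterated logarithm gives $Z_k=O\big(\sqrt{n\log\log n}\,(\log n)^{-1-\delta/2}\big)$, which is smaller. This proves the first half of Eq. 13.

For the second half, let $m_j=(j!)^3$ and $n_j=j^2m_j$ for $j\ge2$. The events
$$B_{m_j}-B_{m_j/2}\le-2\sqrt{m_j}\quad\text{and}\quad\max_{m_j\le s\le n_j}(B_s-B_{m_j})\le\sqrt{m_j}$$
involve disjoint time intervals for distinct $j$, and have probability of order $1/j$. So they occur for infinitely many $j$. For large such $j$, we have $Z_k<Z_{m_j/2}-n_j^{1/3}$ on $[m_j,n_j]$, and hence $g^+_{n_j}\le n_j/j^2$. Since $j=(\log n_j)^{1+o(1)}$, Eq. 13 follows.

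If $g\sim n(\log n)^{-a}$, then $\ell_g/\ell_n$ tends to $1$ in rows 1 and 2, and to $e^{-\kappa a}$ in row 3. Rows 2 and 3 now follow from Eqs. 12 and 13. Row 1 follows from Eqs. 3 and 13, because $\log e_n\sim(\zeta+1)\log n$. □

**Corollary 3: an arcsine law for the slope.** *In row 4, $2p\,\alpha_n$ converges in law to $T^\beta$. Here $T$ is the maximizer on $[0,1]$ of $B_s$ if $\beta<1/2$, and of $vB_s+\frac\kappa2\sqrt s$ if $\beta=1/2$. In particular, Eq. 1 holds.*

**Proof.** The function $s\mapsto Z_{ns}/\sqrt n$ converges in law to $vB_s$ if $\beta<1/2$, and to $vB_s+\frac\kappa2\sqrt s$ if $\beta=1/2$. The limit almost surely has a unique maximizer. Indeed, the difference between its maxima over two disjoint closed rational intervals contains an independent Gaussian term, so it is almost surely nonzero.

Therefore $(g^-_{n'}/n,\,g_n^+/n)$ converges in law to $(T,T)$, and Eq. 12 gives the result. For $\beta<1/2$, Lévy's arcsine law [8] states that $P(T\le s)=\frac2\pi\arcsin\sqrt s$. □

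**Remark: a positive bias closes the gap.** The proof of Eq. 3 does not use (C2) or Eq. 7. It needs (A1) only for the existence of expansions and for the first phase of the upward crossing. Both remain valid if $\mathbb EX_1>0$, for example when $\mu\ge2$ self-adapted step-sizes are averaged arithmetically. The law of large numbers then gives $g^-_{n'}/n\to1$. So under (A2) and (A3), such a rule has uniform rate $1/(2p)$ in all of rows 2 to 6.

## 4 Checking the assumptions: self-adaptation

The sign in (A3) is usually obtained by simulation [7, 11]. For completeness, we verify the assumptions directly in one case.

**Proposition 1.** *Let $\mu=1$, $\tau>0$ and $\Gamma=\tau\xi$. Then (A1)–(A3) hold for all $\lambda\ge\lambda_0(d,\tau)$.*

**Proof.** (A1) is clear. Consider one noise-free iteration from $\sigma=1$ and $\|x\|=z$. Let $M$ be the selected step, $x'=x+M$, and $\Gamma$ the selected value of $\tau\xi$.

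Selection depends only on the steps. Given the steps, $\Gamma$ therefore has density proportional to $e^{-\Psi}$, where
$$\Psi(s)=\frac{s^2}{2\tau^2}+ds+\frac12\|M\|^2e^{-2s}.$$
The minimizer $\hat s$ of $\Psi$ satisfies $-d\tau^2\le\hat s\le\log^+\|M\|$, and tends to infinity with $\|M\|$. Integration by parts shows that $(\Gamma-\hat s)\Psi'(\Gamma)$ has conditional mean $1$. As $\Psi''\ge\tau^{-2}$, the conditional mean of $(\Gamma-\hat s)^2$ is at most $\tau^2$.

The conditional mean of $\Gamma$ is a continuous function $\phi(\|M\|)$, with $\phi(0)=-d\tau^2$ and $|\phi-\hat s|\le\tau$. The same description holds on a linear function, where $\|M\|\to\infty$ in probability as $\lambda\to\infty$. This gives (A2).

For (A3), choose $z_0\in(0,1]$ with $\phi<0$ on $[0,2z_0]$, and choose $K>1+\tau/\log2$. Then $\phi(z)<K\log^+(z/z_0)$ for all $z\ge0$. Put
$$W=\log\sigma+K\log^+\frac{\|x\|}{z_0\sigma}\ \ge\ \log\rho .$$
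We claim that its one-step change satisfies $\sup_z\mathbb E\,\Delta W<0$ for large $\lambda$. It suffices to show that $\limsup\mathbb E\,\Delta W<0$ whenever $\lambda\to\infty$ and $z\to z_\infty\in[0,\infty]$. Comparison with the first offspring gives $\|x'\|\le z+\|M_1\|$ and $\|M\|\le2z+\|M_1\|$.

If $z_\infty<\infty$, then $x'\to0$ and $\|M\|\to z_\infty$ in probability, and all terms of $\Delta W$ are bounded in $L^2$. So
$$\mathbb E\,\Delta W\to\phi(z_\infty)-K\log^+(z_\infty/z_0)<0.$$

If $z_\infty=\infty$, then for each $R$, with probability tending to $1$, some offspring has norm less than $z-R$. So $\|M\|\to\infty$ in probability. For $z\ge z_0$,
$$\Delta W=\max\Big\{\Gamma-K\log\frac z{z_0},\ \ (1-K)\Gamma+K\log\frac{\|x'\|}z\Big\}.$$
Both terms tend to $-\infty$ in probability, and their positive parts are bounded in $L^2$. So $\mathbb E\,\Delta W\to-\infty$.

This proves the claim. The increments of $W$ have uniformly bounded conditional second moments, so the strong law for martingales gives (A3). □

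## 5 Conclusion

We have determined the log-log behavior of unbiased evolution strategies for a scale of schedules between the polynomial and the exponential ones.

**Log-log convergence.** Uniform log-log convergence is not monotone in the number of resamplings. The step-size makes long downward excursions, during which the parent hardly moves. There are three regimes:

- Below the gap, $\log r_n$ changes relatively little during an excursion, so the loss is negligible on a log-log scale.
- Inside the gap, a single excursion can multiply $\log e_n$ by an arbitrarily large factor.
- Above the gap, the noise decreases fast enough to cut the excursions short.

**Slope in log-log convergence.** The edges of the gap are at $\log r_n=n^{\kappa/\log\log n}$ and $\log r_n=\kappa\sqrt{n\log\log n}$. On each edge, the uniform rate takes every value in $(0,1/(2p))$ as $\kappa$ varies. These rates depend on the algorithm and the dimension only through $v$. All our statements are asymptotic, and we have not estimated the budgets at which they become visible.

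**Further work.** For a polynomial schedule of fixed degree $\zeta$, we obtain the rate only up to $O(1/\zeta)$, so the conjecture of [1] for that case is not decided here. Our framework also excludes elitist selection and step-size rules with cumulation. Cumulative step-size adaptation is unbiased under random selection, and we expect it to have the same gap, with $v^2$ replaced by an asymptotic variance.
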